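\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title[Normal Approximation of Poisson and Binomial Functionals]{An Elementary Approach for Normal Approximation of Poisson and Binomial Functionals}
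\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the Kolmogorov bounds of Shi, Balasubramanian and Polonik for functionals of Poisson and binomial point processes. The remainder in Stein's method is dominated by a nonincreasing random function evaluated at a random point, and monotonicity lets us estimate it from means and variances at fixed points. This replaces the Skorohod integral of earlier Poisson proofs, and it applies equally to binomial input. Three of the six terms in the original Poisson bound, and one of the three in the binomial bound, turn out to be unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a square-integrable functional of a Poisson or binomial point process on a space $\X$, and let $N$ be a standard normal random variable with distribution function $\Phi$. Write $d_K(Y,N):=\sup_{z\in\R}|\PP(Y\le z)-\Phi(z)|$. We are concerned with bounds on $d_K(\widehat F,N)$, where $\widehat F:=(F-\E F)/\sqrt{\Var F}$, in terms of the effect on $F$ of adding one or two points. We always assume $\Var F>0$.

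Shi, Balasubramanian and Polonik \cite{SBP} obtain two main results of this kind: a general bound for Poisson input (their Theorem 3.1, with Corollary 3.1 for stabilizing functionals) and a bound for binomial input (their Theorem 3.2). Both are deduced from substantial earlier theorems. The first rests on the second-order Poincar\'e inequality of Last, Peccati and Schulte \cite{LPS}. Its proof uses chaos expansions, the inverse Ornstein--Uhlenbeck generator, Mehler's formula, the Skorohod integral and the bounds of \cite{ET,Sch}. This route has been shortened in \cite{LRPY,Tra,TY}, but the jump of the test function $\one\{\cdot\le z\}$ is still handled by a Skorohod integral, which needs its own moment estimate. The second result rests on a separate line of work \cite{Cha,LRP,LRSY}.

This raises a question: \emph{does the Kolmogorov distance require any estimate on the point process beyond the variance estimate already needed for smooth test functions?} We show that it does not. Our contributions are the following.
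\begin{itemize}[noitemsep]
\item Proposition \ref{prop:stein} bounds $d_K$ by one third moment and one variance. It involves no point process, and its key step is the elementary Lemma \ref{lem:mono}.
\item Estimating that variance by the Poincar\'e inequality gives the Poisson results of \cite{SBP} with fewer terms (Theorem \ref{thm:poi} and Corollary \ref{cor:poi}).
\item Estimating it by the Efron--Stein inequality gives the binomial result of \cite{SBP}, again with fewer terms (Theorem \ref{thm:bin}).
\end{itemize}
We quote three textbook facts: the bounds on the solution of Stein's equation, the Mecke equation and the Efron--Stein inequality. Everything else is proved here.

\textbf{Organization.} Section \ref{sec:prelim} fixes the notation and hypotheses. Section \ref{sec:main} states the results and compares the argument with earlier ones. Section \ref{sec:proofs} contains the proofs. Appendix \ref{app} proves a known covariance identity, for completeness.

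\section{Preliminaries}\label{sec:prelim}

\subsection{Point Process Basics}
A \emph{configuration} is a $\sigma$-finite counting measure on a measurable space $(\X,\mathcal F)$, and a \emph{functional} is a measurable real function of configurations. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. The binomial process $\xi_n$ consists of $n$ independent points with law $\Q$.

\begin{Definition}[Cost Operators]
For a functional $F$ and $x,y\in\X$, put
\[
F^y(\mu):=F(\mu+\delta_y),\qquad D_xF:=F^x-F,\qquad D_{x,y}F:=D_xF^y-D_xF=D_{y,x}F.
\]
If no argument is shown, functionals are evaluated at the underlying process $\eta$. For $A\in\mathcal F$, the flexible cost of \cite{SBP} is $D_xF(A):=D_xF(\eta|_A)$.
\end{Definition}

Let $\eta$ be a Poisson process with $\sigma$-finite intensity measure $\lambda$. The Mecke equation \cite[Theorem 4.1]{LPbook} gives
\begin{equation}\label{eq:mecke}
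\int_B\E G(\eta+\delta_x)\,\lambda(dx)=\E[G(\eta)\eta(B)],\qquad G\ge0,\ B\in\mathcal F.
\end{equation}
In particular, an almost sure property of $\eta$ holds almost surely for $\eta+\delta_x$, for $\lambda$-almost every $x$. We use this without further comment.

Take a Poisson process $\hat\eta$ on $\X\times[0,1]$ with intensity $\lambda(dx)\,dt$, put $\eta_t:=\hat\eta(\cdot\times[0,t])$, and realize $\eta$ as $\eta_1$. Then $\eta-\eta_t$ is a Poisson process with intensity $(1-t)\lambda$, independent of $\eta_t$. We write $\E_t$ for the conditional expectation given $\eta_t$, obtained by integrating out $\eta-\eta_t$. The following lemma is known \cite{LP} and is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:cov}
For square-integrable functionals $F,G$ of $\eta$,
\begin{gather}
\Cov(F,G)=\E\int_0^1\!\!\int (\E_tD_xF)(\E_tD_xG)\,\lambda(dx)\,dt,\label{eq:cov}\\
\int(\E D_xG)^2\,\lambda(dx)\le\Var G\le\int\E(D_xG)^2\,\lambda(dx).\label{eq:poincare}
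\end{gather}
The upper bound, which is the Poincar\'e inequality, holds for every integrable $G$.
\end{Lemma}

\subsection{Stabilization}
The rest of this section is not needed for Theorem \ref{thm:poi}. Let $\X$ carry a measurable metric $d$, with closed balls $B_x(r)$, and a $\sigma$-finite measure $\Q$. Let $\eta$ be either the Poisson process $\mathcal P_s$ with intensity $s\Q$, $s\ge1$, or the binomial process $\xi_n$. In the second case $\Q$ is a probability measure and we set $s=n$.

\begin{Definition}[Strong Stabilization]\label{def:stab}
A functional $F_s$ is strongly stabilizing at $x$, with random radius $R_x<\infty$, if almost surely $D_xF_s(\eta|_{B_x(R_x)}+\mu)$ takes the same value for all configurations $\mu$ on $\X\setminus B_x(R_x)$.
\end{Definition}

Let $\mu$ be the part of $\eta$ outside the ball, with and without an extra point $y$. This gives the only consequence of the definition that we need:
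\begin{equation}\label{eq:stab}
\PP(D_{x,y}F_s\ne0)\le\PP(R_x\ge d(x,y)).
\end{equation}

\subsection{Assumptions}\label{sec:ass}
Fix constants $\kappa,C_1,\dots,C_4>0$, $\omega>1$, $p>4$ and a measurable set $\K\subset\X$. Put $d_s:=s^{1/\omega}d$. The following are required for all $x,y\in\X$ and $r\ge0$.

\begin{Assumption}[Volume Growth]\label{a:vol}
$\Q(B_x(r))\le\kappa r^\omega$.
\end{Assumption}

\begin{Assumption}[Tail of the Radius]\label{a:rad}
$F_s$ is strongly stabilizing at $x$, and $\PP(R_x\ge r)\le C_1\exp(-C_2(s^{1/\omega}r)^{C_3})$.
\end{Assumption}

\begin{Assumption}[Decay Away from $\K$]\label{a:K}
Both $\PP(D_xF_s\ne0)$ and $\PP(D_xF_s^y\ne0)$ are at most $C_1\exp(-C_2d_s(x,\K)^{C_3})$.
\end{Assumption}

\begin{Assumption}[Moments]\label{a:mom}
$\E|D_xF_s|^p+\E|D_xF_s^y|^p\le C_4$.
\end{Assumption}

As in \cite{SBP}, the bounds are expressed through
\[
\Theta_{\K,s}:=s\int_\X\exp\Big(-C_2\frac{p-4}{4p}\Big(\frac{d_s(x,\K)}2\Big)^{C_3}\Big)\,\Q(dx).
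\]

\begin{Remark}
These are the hypotheses of \cite{SBP} in the form in which they are used there. Two conventions should be made explicit.
\begin{itemize}[noitemsep]
\item[(i)] In \cite{SBP}, the upper right derivative of $r\mapsto\Q(B_x(r))$ is assumed to be at most $\kappa\omega r^{\omega-1}$. This is then integrated, with the tacit understanding that there are no jumps. We assume only the integrated form.
\item[(ii)] In \cite{SBP}, Definition \ref{def:stab} is written for finite $\mu$. This yields \eqref{eq:stab} when $\Q(\X)<\infty$. When $\Q(\X)=\infty$, their Lemma 5.1 still uses \eqref{eq:stab}, so the outer part of $\eta$ must be allowed as $\mu$.
\end{itemize}
\end{Remark}

\section{Main Results}\label{sec:main}

We begin with general Poisson functionals. Put $a(x):=\|D_xF\|_4$, $b(x,y):=\|D_{x,y}F\|_4$ and
\begin{align*}
\Gamma_1&:=\frac1{\Var F}\Big(\int\Big(\int a(x)b(x,y)\,\lambda(dx)\Big)^2\lambda(dy)\Big)^{1/2},\\
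\Gamma_3&:=\frac1{(\Var F)^{3/2}}\int\E|D_xF|^3\,\lambda(dx),\\
\Gamma_6&:=\frac1{\Var F}\Big(\int a(x)^2b(x,y)^2\,\lambda^2(d(x,y))\Big)^{1/2}.
\end{align*}
The indices follow \cite{SBP}. Given sets $A_x\in\mathcal F$, the quantities used there are the following, which are assumed to be measurable:
\begin{align*}
b_1(x)&:=\E|D_xF-D_xF(A_x)|^4,& b_2(x)&:=\E|D_xF(A_x)|^4,\\
b_3(x,y)&:=\E|D_xF^y-D_xF^y(A_x)|^4,& b_4(x,y)&:=\E|D_xF(A_x)-D_xF|^4,\\
b_5(x,y)&:=\E|D_xF^y(A_x)-D_xF(A_x)|^4.
\end{align*}
With the abbreviations $u_\theta:=b_1^\theta+b_2^\theta$ and $v_\theta:=b_3^\theta+b_4^\theta+b_5^\theta$, three of the six error terms of \cite{SBP} read
\begin{align*}
\gamma_1'&:=\frac1{\Var F}\Big(\int\Big(\int u_{1/4}(x)v_{1/4}(y,x)\,\lambda(dx)\Big)^2\lambda(dy)\Big)^{1/2},\\
\gamma_3'&:=\frac1{(\Var F)^{3/2}}\int u_{3/4}(x)\,\lambda(dx),\\
\gamma_6'&:=\frac1{\Var F}\Big(\int\big(u_{1/2}(x)v_{1/2}(x,y)+v_1(x,y)\big)\,\lambda^2(d(x,y))\Big)^{1/2}.
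\end{align*}

\begin{Theorem}[Poisson Input]\label{thm:poi}
Let $F$ be a functional of a Poisson process with $\sigma$-finite intensity measure $\lambda$. Suppose that $\E F^2<\infty$ and $\E\int(D_xF)^2\lambda(dx)<\infty$. Then, for every choice of the sets $A_x$,
\[
d_K(\widehat F,N)\le76\,\Gamma_1+24\,\Gamma_3+76\,\Gamma_6\le187\,(\gamma_1'+\gamma_3'+\gamma_6').
\]
\end{Theorem}

\begin{Remark}
Theorem 3.1 of \cite{SBP} asserts the bound $C^*\sum_{i=1}^6\gamma_i'$ under the same hypotheses, with three further nonnegative terms. It therefore follows, with $C^*=187$. As printed there, $\gamma_2'$ is not invariant under scaling of $F$, because the term $\gamma_2$ of \cite{LPS} is quoted with an extra square. Since $\gamma_2'$ is absent from our bound, both the printed and the corrected statement are covered.
\end{Remark}

In the next two results, $C_0$ depends only on the constants of Section \ref{sec:ass}.

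\begin{Corollary}\label{cor:poi}
Let $F_s$ be a square-integrable functional of $\mathcal P_s$, $s\ge1$. Under Assumptions \ref{a:vol}--\ref{a:mom},
\[
d_K(\widehat F_s,N)\le C_0\bigg(\frac{\Theta_{\K,s}^{1/2}}{\Var F_s}+\frac{\Theta_{\K,s}}{(\Var F_s)^{3/2}}\bigg).
\]
\end{Corollary}

\begin{Theorem}[Binomial Input]\label{thm:bin}
Let $F_n$ be a square-integrable functional of $\xi_n$, $n\ge2$. Under Assumptions \ref{a:vol}--\ref{a:mom},
\[
d_K(\widehat F_n,N)\le C_0\bigg(\frac{\Theta_{\K,n}^{1/2}}{\Var F_n}+\frac{\Theta_{\K,n}}{(\Var F_n)^{3/2}}\bigg).
\]
\end{Theorem}

\begin{Remark}
Corollary 3.1 and Theorem 3.2 of \cite{SBP} have these two terms and a third, namely $(\Theta^{5/4}+\Theta^{3/2})/(\Var F)^2$ and $(\Theta+\Theta^{3/2})/(\Var F)^2$ respectively. Both results therefore follow, as does the rate $(\Var F)^{-1/2}$ when $\Theta=O(\Var F)$. Our proof of Theorem \ref{thm:bin} uses the assumptions for $\xi_n$ only. The theorem of \cite{LRSY} invoked in \cite{SBP} involves the smaller samples $\xi_{n-1},\xi_{n-2},\xi_{n-3}$.
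\end{Remark}

\textbf{Comparison to related works.} For Poisson input, the closest results are those of Trauthwein \cite{Tra} and Trauthwein and Yukich \cite{TY}. They build on \cite{LRPY}, which adapts an idea of Shao and Zhang \cite{SZ}. In this approach the main term of Stein's method is estimated by the Poincar\'e inequality, and the remainder is integrated by parts and estimated as a Skorohod integral. We keep the first step, including the use of $\E_tD_xF$ in place of the Ornstein--Uhlenbeck generator, which comes from \cite{PT,Tra}. The second step disappears, together with the isometry and domain questions it brings. The bound of \cite{TY} avoids $\Gamma_3$ at the price of other terms, and we do not claim to recover it.

Proposition \ref{prop:stein} is closest to Theorem 2.1 of Chen, R\"ollin and Xia \cite{CRX}, which develops \cite{CS,CR}. They too start from an abstract Stein identity and split a random kernel into mean and fluctuation. Smoothing on the scale of the unknown distance $d_K$, and absorbing the resulting error, is also part of their proof. Their bound involves variances of integrals of \emph{indicator} functions of the increments, which moments of $D_{x,y}F$ do not directly control. Our contribution is the use of Lemma \ref{lem:mono}, after which only \emph{Lipschitz} functions of the increments occur.

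For binomial input, our Stein identity is a fixed-order version of Chatterjee's \cite{Cha}. Following it with the Efron--Stein inequality is the method of \cite{Cha,LRP}. The use of H\"older's inequality in Lemma \ref{lem:decay} follows \cite{LPS,LRSY,SBP}.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{A General Kolmogorov Bound}
In the following lemma, $S$ and $R$ may depend on each other in any way.

\begin{Lemma}\label{lem:mono}
Let $(S(r))_{r\ge0}$ be a nonnegative, nonincreasing, measurable process with $\E S(0)<\infty$ and $\Var S(r)\le\varepsilon^2$ for all $r$. Let $R\ge0$ satisfy $\PP(R\le r)\le4r$ for all $r\ge0$. Then
\[
\E S(R)\le12\int_0^\infty\E S(r)\,dr+9\varepsilon.
\]
\end{Lemma}

\begin{proof}
Replacing $R$ by $\min(R,1)$ preserves the hypothesis and does not decrease $S(R)$, so assume $0<R\le1$. By monotonicity,
\[
S(R)\log2\le\int_{R/2}^RS(r)\,\frac{dr}r\le\int_0^1S(r)\one\{R\le2r\}\,\frac{dr}r.
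\]
Split $S(r)$ into its mean and its fluctuation. The Cauchy--Schwarz inequality gives
\[
\E[S(r)\one\{R\le2r\}]\le8r\,\E S(r)+\varepsilon\sqrt{8r}.
\]
Now integrate against $dr/r$, and note that $8/\log2<12$ and $2\sqrt8/\log2<9$.
\end{proof}

Let $\mathcal L$ be the class of $1$-Lipschitz functions $\R\to\R$ that vanish at $0$. For $\psi,\phi\in\mathcal L$ and real $h,h',v,v'$,
\begin{equation}\label{eq:prod}
|\psi(h+h')\phi(v+v')-\psi(h)\phi(v)|\le|hv'|+|h'v|+|h'v'|.
\end{equation}

\begin{Proposition}\label{prop:stein}
Let $W$ have mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $H$ and $V$ be jointly measurable real random fields on a $\sigma$-finite measure space $(\mathbb Y,m)$, with $\E\int|HV|\,dm<\infty$. Suppose that for every Lipschitz function $f$,
\begin{equation}\label{eq:id}
\E[Wf(W)]=\E\int H\,\{f(W+V)-f(W)\}\,dm.
\end{equation}
Then $d_K(W/\sigma,N)\le24\beta/\sigma^3+38\varepsilon/\sigma^2$, where
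\[
\beta:=\E\int|H|V^2\,dm,\qquad\varepsilon^2:=\sup_{\psi,\phi\in\mathcal L}\Var\int\psi(H)\phi(V)\,dm.
\]
\end{Proposition}

\begin{proof}
The class $\mathcal L$ is invariant under $\phi\mapsto\sigma\phi(\cdot/\sigma)$, so we may divide $W,H,V$ by $\sigma$ and assume $\sigma=1$. We may also assume that $\beta,\varepsilon<\infty$ and $\rho:=d_K(W,N)>0$.

\emph{Step 1: Smoothing.} Put $\delta:=2\rho/3$ and $Y:=W+U$, where $U$ is uniform on $[-\delta,\delta]$ and independent of $(W,H,V)$. The density of $Y$ at $y$ is
\begin{equation}\label{eq:dens}
\frac{\PP(|W-y|\le\delta)}{2\delta}\le\frac1{\sqrt{2\pi}}+\frac\rho\delta<2.
\end{equation}
Since $|Y-W|\le\delta$, we also have
\begin{equation}\label{eq:smooth}
\rho\le d_K(Y,N)+\delta/\sqrt{2\pi}.
\end{equation}

\emph{Step 2: Stein's equation.} Fix $z\in\R$. By \cite[Lemmas 2.2 and 2.3]{CGS}, there is a Lipschitz function $f$ with
\[
f'(y)=yf(y)+\one\{y\le z\}-\Phi(z),\qquad|f|\le\sqrt{2\pi}/4,\qquad|f'|\le1,
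\]
such that $yf(y)$ is increasing with oscillation at most $1$. Here the equation defines $f'(z)$. Let $\nu$ be the sum of $\delta_z$ and the Stieltjes measure of $yf(y)$. Then $\nu(\R)\le2$, and $|f'(y_2)-f'(y_1)|\le\nu([y_1,y_2])$ for $y_1\le y_2$. Hence
\begin{equation}\label{eq:taylor}
\begin{split}
|f(y+v)-f(y)-vf'(y)|&\le\int_0^{|v|}\nu([y-r,y+r])\,dr\\
&=\int(|v|-|y-u|)_+\,\nu(du).
\end{split}
\end{equation}
Put
\[
T:=\int HV\,dm,\qquad S(r):=\int|H|\,(|V|-r)_+\,dm\quad(r\ge0).
\]
Both have variance at most $\varepsilon^2$, and \eqref{eq:id} for the identity function gives $\E T=1$. Apply \eqref{eq:id} to $f(\cdot+U)$, conditionally on $U$. This yields
\begin{align*}
\PP(Y\le z)-\Phi(z)&=\E[f'(Y)-Wf(Y)-Uf(Y)]\\
&=\E[(1-T)f'(Y)]-\E[Uf(Y)]\\
&\qquad-\E\int H\,\{f(Y+V)-f(Y)-Vf'(Y)\}\,dm.
\end{align*}
By \eqref{eq:taylor} and $\E|U|=\delta/2$,
\begin{equation}\label{eq:three}
|\PP(Y\le z)-\Phi(z)|\le\varepsilon+\frac{\sqrt{2\pi}}8\,\delta+2\sup_{u\in\R}\E S(|Y-u|).
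\end{equation}

\emph{Step 3: Monotonicity.} The process $S$ is nonincreasing, and $\int_0^\infty\E S(r)\,dr=\beta/2$. By \eqref{eq:dens}, Lemma \ref{lem:mono} applies with $R=|Y-u|$ and gives $\E S(|Y-u|)\le6\beta+9\varepsilon$. Combining \eqref{eq:smooth} and \eqref{eq:three}, we get
\[
\rho\le12\beta+19\varepsilon+\Big(\frac1{\sqrt{2\pi}}+\frac{\sqrt{2\pi}}8\Big)\frac{2\rho}3\le12\beta+19\varepsilon+\frac\rho2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:poi}}
We may assume $\E F=0$ and $\Var F=1$. On $\X\times[0,1]$, with $m=\lambda(dx)\,dt$, put
\[
H_{x,t}:=\E_tD_xF,\qquad V_{x,t}:=D_xF.
\]
Conditional expectation contracts every $L^q$ norm, so H\"older's inequality gives $\E\int|HV|\,dm\le\E\int(D_xF)^2\lambda(dx)<\infty$ and $\beta\le\Gamma_3$. Since $D_xf(F)=f(F+D_xF)-f(F)$, identity \eqref{eq:cov} with $G=f(F)$ is \eqref{eq:id} with $W=F$. It remains to bound $\varepsilon$.

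Fix $\psi,\phi\in\mathcal L$ and let $Z:=\int\psi(H)\phi(V)\,dm$, an integrable functional of $\hat\eta$. Adding a point $(y,t')$ to $\hat\eta$ changes $V_{x,t}$ by $D_{x,y}F$ and changes $H_{x,t}$ by $\one\{t'\le t\}\E_tD_{x,y}F$. By \eqref{eq:prod},
\begin{equation}\label{eq:DZ}
\begin{split}
|D_{(y,t')}Z|\le\int_0^1\!\!\int\Big(&|\E_tD_xF|\,|D_{x,y}F|+|\E_tD_{x,y}F|\,|D_xF|\\
&+|\E_tD_{x,y}F|\,|D_{x,y}F|\Big)\,\lambda(dx)\,dt.
\end{split}
\end{equation}
Each of the first two products has $L^2$ norm at most $a(x)b(x,y)$. For the third, condition on $\eta_t$ and apply the lower bound in \eqref{eq:poincare} to $D_yF$, viewed as a functional of $\eta-\eta_t$. For almost every $y$ this gives
\[
(1-t)\int(\E_tD_{x,y}F)^2\,\lambda(dx)\le\E_t[(D_yF)^2].
\]
By the Cauchy--Schwarz inequality, first for $\lambda$ and then for $\PP$, and by Minkowski's inequality,
\begin{align*}
\Big\|\int|\E_tD_{x,y}F|\,|D_{x,y}F|\,\lambda(dx)\Big\|_2^2
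&\le\frac{\|\E_t[(D_yF)^2]\|_2}{1-t}\,\Big\|\int(D_{x,y}F)^2\lambda(dx)\Big\|_2\\
&\le\frac{a(y)^2}{1-t}\int b(x,y)^2\,\lambda(dx).
\end{align*}
Since $\int_0^1(1-t)^{-1/2}dt=2$, Minkowski's inequality in \eqref{eq:DZ} yields
\[
\|D_{(y,t')}Z\|_2\le2\int a(x)b(x,y)\,\lambda(dx)+2a(y)\Big(\int b(x,y)^2\,\lambda(dx)\Big)^{1/2}.
\]
The Poincar\'e inequality for $\hat\eta$ now gives $\varepsilon\le2\Gamma_1+2\Gamma_6$, and Proposition \ref{prop:stein} proves the first inequality of the theorem.

For the second, the triangle inequality in $L^4$ gives $a\le u_{1/4}$ and $b\le v_{1/4}$, as in \cite{SBP}. Thus $a^3\le4u_{3/4}$, $a^2\le2u_{1/2}$ and $b^2\le3v_{1/2}$. As $b$ is symmetric, $\Gamma_1\le\gamma_1'$, $\Gamma_3\le4\gamma_3'$ and $\Gamma_6\le\sqrt6\,\gamma_6'$. Finally, $76\sqrt6<187$. \qed

\begin{Remark}
The same proof shows that
\[
d_K(\widehat F,N)\le19\gamma_1+38\gamma_2+24\gamma_3,
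\]
where $\gamma_1+\gamma_2+\gamma_3$ is the \emph{Wasserstein} bound of \cite[Theorem 1.1]{LPS}. Indeed, let $\eta'$ be the sum of $\eta_t$ and an independent copy of $\eta-\eta_t$. For functionals $G_x,G_x'$, write $\E_tG_x=\E[G_x(\eta')\mid\hat\eta]$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\E\Big(\int|\E_tG_x|\,|G_x'|\,\lambda(dx)\Big)^2\le\int\|G_{x_1}G_{x_2}\|_2\,\|G'_{x_1}G'_{x_2}\|_2\,\lambda^2(d(x_1,x_2)).
\]
Applied to the three products in \eqref{eq:DZ}, this gives $\varepsilon\le\gamma_1/2+\gamma_2$. So, up to a constant factor, the terms $\gamma_4,\gamma_5,\gamma_6$ in \cite[Theorem 1.2]{LPS} can all be dropped.
\end{Remark}

\subsection{Proof of Corollary \ref{cor:poi}}
From now on $C$ denotes a constant that depends only on those of Section \ref{sec:ass} and may change from line to line. Write $F=F_s$ and $\Theta=\Theta_{\K,s}$, and assume $\Theta<\infty$. Put $\tau:=C_2(p-4)/(4p)$, $q:=8p/(p+4)\in(4,p)$ and
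\[
g(x):=\exp\big(-\tau\,d_s(x,\K)^{C_3}\big),\qquad w(x,y):=\exp\big(-\tfrac\tau4\,d_s(x,y)^{C_3}\big).
\]

\begin{Lemma}\label{lem:decay}
For both Poisson and binomial input, and all $x,y\in\X$,
\begin{gather*}
\|D_xF\|_4\le Cg(x),\qquad\|D_{x,y}F\|_q^4\le Cg(x)w(x,y)^4,\\
s\int g\,d\Q\le\Theta,\qquad s\int w(x,\cdot)\,d\Q\le C.
\end{gather*}
\end{Lemma}

\begin{proof}
H\"older's inequality gives $\|G\|_r\le\|G\|_p\,\PP(G\ne0)^{1/r-1/p}$ for $r<p$. With $r=4$, Assumptions \ref{a:K} and \ref{a:mom} give the first bound. With $r=q$, we get $\|D_{x,y}F\|_q^4\le C\alpha^2$, where $\alpha:=\PP(D_{x,y}F\ne0)^{(p-4)/(4p)}$. Now $\alpha\le Cg(x)$ by Assumption \ref{a:K}, and $\alpha\le Cw(x,y)^4$ by \eqref{eq:stab} and Assumption \ref{a:rad}. This gives the second bound. The third follows from the definition of $\Theta$. For the fourth, Assumption \ref{a:vol} gives
\[
s\int_0^1\Q\big(w(x,\cdot)\ge u\big)\,du\le\kappa\int_0^1\Big(\frac4\tau\log\frac1u\Big)^{\omega/C_3}du<\infty.\qedhere
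\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poi}]
Take $\lambda=s\Q$. By Lemma \ref{lem:decay}, $a\le Cg$ and $b\le Cw$, where $g,w\le1$. Hence $\int a^2d\lambda$, $\int a^3d\lambda$ and $\int a^2b^2d\lambda^2$ are at most $C\Theta$. By the Cauchy--Schwarz inequality,
\[
\int\Big(\int g(x)w(x,y)\,\lambda(dx)\Big)^2\lambda(dy)\le C\int g(x)^2w(x,y)\,\lambda^2(d(x,y))\le C\Theta.
\]
The first inequality of Theorem \ref{thm:poi} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bin}}
We keep the notation of Lemma \ref{lem:decay}, with $s=n$. Let $X_0,X_1,\dots,X_{2n}$ be independent with law $\Q$. For an index set $I$ and a functional $G$, write $G[I]:=G(\sum_{j\in I}\delta_{X_j})$. For $1\le i\le n$ put $i':=n+i$. By Proposition \ref{prop:stein}, it suffices to establish \eqref{eq:id} with $\beta\le C\Theta$ and $\varepsilon^2\le C\Theta$.

\emph{Step 1: The identity.} Let $I_0:=\{1,\dots,n\}$ and $I_i:=\{1',\dots,i',i+1,\dots,n\}$. Put $W:=F[I_0]-\E F$ and
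\[
H_i:=\tfrac12\big(F[I_i]-F[I_{i-1}]\big),\qquad V_i:=F[(I_0\setminus\{i\})\cup\{i'\}]-F[I_0].
\]
Since $F[I_n]$ is independent of $W$, telescoping gives $\E[Wf(W)]=-2\sum_i\E[H_if(W)]$. Exchanging $X_i$ and $X_{i'}$ turns $(H_i,W)$ into $(-H_i,W+V_i)$, so $-\E[H_if(W)]=\E[H_if(W+V_i)]$. This proves \eqref{eq:id}, with $m$ the counting measure on $\{1,\dots,n\}$.

\emph{Step 2: First differences.} Each of $2H_i$ and $V_i$ has the form
\begin{equation}\label{eq:first}
F[J\cup\{i'\}]-F[J\cup\{i\}]=D_{X_{i'}}F[J\cup\{i\}]-D_{X_i}F[J\cup\{i'\}],
\end{equation}
where $|J|=n-1$ and $0,i,i'\notin J$. Both terms on the right have the law of $D_{X_0}F[I_0]$. By Lemma \ref{lem:decay}, $M_i:=|H_i|+|V_i|$ therefore satisfies
\begin{equation}\label{eq:M}
\E M_i^3+\E M_i^4\le C\int g\,d\Q\le C\Theta/n.
\end{equation}
In particular, $\beta\le C\Theta$.

\emph{Step 3: Second differences.} Fix $\psi,\phi\in\mathcal L$, and put $Z_i:=\psi(H_i)\phi(V_i)$ and $Z:=\sum_iZ_i$. Let a superscript $(k)$ mean that $X_k$ is replaced by $X_0$. The Efron--Stein inequality \cite{Ste} states that a square-integrable function $Z$ of $X_1,\dots,X_{2n}$ satisfies
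\[
\Var Z\le\frac12\sum_{k=1}^{2n}\E\big(Z-Z^{(k)}\big)^2.
\]
So it is enough to show that $\E(Z-Z^{(k)})^2\le C\Theta/n$ for each $k$. For the one index $i$ with $k\in\{i,i'\}$, \eqref{eq:M} gives $\E(Z_i-Z_i^{(k)})^2\le C\Theta/n$. From now on $i$ ranges over the other indices. By \eqref{eq:prod}, applied in both directions,
\[
|Z_i-Z_i^{(k)}|\le(\underline M_i+\Delta_i)\Delta_i,
\]
where $\underline M_i:=\min(M_i,M_i^{(k)})$ and $\Delta_i:=|H_i-H_i^{(k)}|+|V_i-V_i^{(k)}|$.

If $k\notin J$, the replacement does not affect \eqref{eq:first}. If $k\in J$, put $\bar J:=J\cup\{0,i,i'\}$, $e_i=e_0=1$ and $e_{i'}=e_k=-1$. The old value of \eqref{eq:first} minus the new one is
\[
\sum_{j,l}e_je_l\,F[\bar J\setminus\{j,l\}]=\sum_{j,l}e_je_l\,D_{X_j,X_l}F[\bar J\setminus\{j,l\}],
\]
with sums over $j\in\{i,i'\}$ and $l\in\{0,k\}$. The equality holds because the additional terms $F[\bar J]$, $F[\bar J\setminus\{j\}]$ and $F[\bar J\setminus\{l\}]$ cancel in the signed sum. Thus $\Delta_i$ is bounded by a sum of at most eight variables of the form
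\begin{equation}\label{eq:B}
B=|D_{X_j,X_l}F[I]|,\qquad j\in\{i,i'\},\quad l\in\{0,k\},\quad|I|=n,\quad j,l\notin I.
\end{equation}

\emph{Step 4: Summation.} Let $w_i\in(0,1]$ be the largest of the four numbers $w(X_j,X_l)$ with $j\in\{i,i'\}$ and $l\in\{0,k\}$, and put $\Lambda:=1+\sum_iw_i$. By the Cauchy--Schwarz inequality and $2xy\le x^2+y^2$,
\begin{equation}\label{eq:CS}
\Big(\sum_i|Z_i-Z_i^{(k)}|\Big)^2\le2\Lambda\sum_i\frac{\underline M_i^2\Delta_i^2+\Delta_i^4}{w_i}\le\sum_i\Big(w_i\underline M_i^4+\frac{3\Lambda^2\Delta_i^4}{w_i^3}\Big).
\end{equation}
The variable $M_i$ does not involve $X_0$, and $M_i^{(k)}$ does not involve $X_k$. Integrating out that point first and using Lemma \ref{lem:decay} and \eqref{eq:M}, we get
\[
\E[w_i\underline M_i^4]\le\sum_{j\in\{i,i'\}}\E\big[w(X_j,X_0)M_i^4+w(X_j,X_k)(M_i^{(k)})^4\big]\le C\Theta/n^2.
\]
Next take $B$ as in \eqref{eq:B}. Given $X_0,X_k,X_j$, the weights in $\Lambda$ are independent and lie in $[0,1]$, and all but $w_i$ have mean at most $C/n$. Since $e^u\le1+2u$ on $[0,1]$, it follows that $\E[e^\Lambda\mid X_j,X_l]\le C$. Given $X_j=x$ and $X_l=y$, the variable $B$ has the law of $|D_{x,y}F(\xi_n)|$. As $q>4$, H\"older's inequality and Lemma \ref{lem:decay} give
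\[
\E[\Lambda^2B^4\mid X_j=x,\ X_l=y]\le C\|D_{x,y}F\|_q^4\le Cg(x)w(x,y)^4.
\]
Using $w_i\ge w(X_j,X_l)$ for each of the variables $B$, we obtain
\[
\E[\Lambda^2\Delta_i^4/w_i^3]\le C\int g(x)w(x,y)\,\Q^2(d(x,y))\le C\Theta/n^2.
\]
The right side of \eqref{eq:CS} thus has expectation at most $C\Theta/n$. Hence $\varepsilon^2\le C\Theta$, which completes the proof. \qed

\appendix

\section{Background on the Covariance Identity}\label{app}

Identity \eqref{eq:cov} is due to Last and Penrose \cite[Theorem 1.5]{LP}. The argument below is the standard semigroup interpolation.

\begin{proof}[Proof of Lemma \ref{lem:cov}]
By polarization, it suffices to prove \eqref{eq:cov} for $F=G$. First let $G$ be bounded and depend only on the points in a set $B$ with $\lambda(B)<\infty$. On such functionals, $LG:=\int_BD_xG\,\lambda(dx)$ is a bounded operator for the supremum norm. The process $\eta_t|_B$ has the law of a Poisson number of independent points, so $P_tG(\mu):=\E G(\mu+\eta_t)$ equals $e^{tL}G(\mu)$. With $G_t:=P_{1-t}G$,
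\[
\frac d{dt}P_t(G_t^2)=P_t\big(L(G_t^2)-2G_tLG_t\big)=P_t\int(D_xG_t)^2\,\lambda(dx).
\]
Evaluate this at the empty configuration and integrate over $t\in[0,1]$. Since $D_xG_t(\eta_t)=\E_tD_xG$, the result is \eqref{eq:cov}.

By martingale convergence and truncation, any square-integrable $G$ is an $L^2$ limit of functionals $G^{(k)}$ of this kind. By the case just proved, $(\E_tD_xG^{(k)})_k$ is a Cauchy sequence in $L^2(\PP\otimes\lambda\otimes dt)$. Its limit is $\E_tD_xG$, because for every $B$ of finite measure \eqref{eq:mecke} gives
\[
\int_B\E|D_x(G-G^{(k)})|\,\lambda(dx)\le\|G-G^{(k)}\|_2\,\|\eta(B)+\lambda(B)\|_2\longrightarrow0.
\]
Hence \eqref{eq:cov} passes to the limit.

Jensen's inequality gives $(\E D_xG)^2\le\E(\E_tD_xG)^2\le\E(D_xG)^2$, and \eqref{eq:poincare} follows. If $G$ is only integrable, apply the upper bound to $\max(-k,\min(G,k))$, whose add-one costs are at most $|D_xG|$ in absolute value, and let $k\to\infty$.
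\end{proof}

\end{document}
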